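# Similarity Clustering Without a Generative Model: The Convex Program Has Constant Integrality Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how well the trace-regularized convex program for similarity clustering with outliers describes data that follow no generative model. For every positive semidefinite similarity matrix, we show that any feasible point of trace at most $k$ can be replaced by a true clustering with at most $k$ clusters and at most 15 times its cost. In particular, the Peng–Wei semidefinite relaxation of $k$-means has integrality gap at most 15, for every point set, dimension and $k$. The worst-case gap is at least $29/14$. If the clustering may use $\beta k$ clusters, for an integer $\beta\ge2$, the worst-case ratio lies between $2$ and $2+25/(\beta-1)^2$, so its limit is *precisely* 2. The gap stays bounded if only the $3\times3$ principal submatrices are positive semidefinite, and it can be infinite if only the $2\times2$ ones are.**

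## I. Introduction

Data are often available only through a matrix $A$ of pairwise similarities. The number of groups is unknown, and some points belong to none. For this setting, Vinayak and Hassibi [1] proposed the program

$$\underset{X\in\mathcal P}{\text{minimize}}\quad \tfrac12\|A-X\|_F^2+\lambda\operatorname{tr}X,\qquad \mathcal P=\{X\succeq0:\ X\ge0,\ X\mathbf 1\le\mathbf 1\}. \tag{I.1}$$

Every clustering with outliers corresponds to a point of $\mathcal P$ whose trace is its number of clusters. Ames [2] uses the same constraints with a prescribed trace. Requiring also $X\mathbf 1=\mathbf 1$ gives the Peng–Wei relaxation of $k$-means [3].

The aim of [1] was to find the fundamental limits of Program I.1. Its guarantees, like others for these relaxations, concern data that contain well-separated clusters. On real data the solution is usually fractional, and such guarantees do not say whether any actual clustering comes close to its value. We ask:

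1) Is there always a clustering whose cost is comparable to that of the convex solution, with no additional clusters?
2) How much is gained by allowing additional clusters?
3) Which property of the similarities makes such a guarantee possible?

Our contributions are as follows:

1) For positive semidefinite similarities, the integrality gap is at most 15, with or without outliers (Sections III-A and III-B). To our knowledge, no constant bound was known, even for the Peng–Wei relaxation.
2) For these similarities, the worst-case ratio with $\beta k$ clusters tends to exactly 2 as $\beta$ grows. With no additional clusters it is strictly larger than 2 (Section III-C).
3) Positive semidefiniteness on triples of points suffices for a bounded gap. Positive semidefiniteness on pairs does not (Section III-D).

## II. Model

The matrix $A$ is deterministic, symmetric and of size $n\times n$.

**Definition 2.1 (Clustering and Cost):** A *clustering* is a family of disjoint nonempty subsets of $[n]$. Points in none of them are *outliers*. We identify a clustering with the matrix $\Pi=\sum_C\mathbf 1_C\mathbf 1_C^T/|C|\in\mathcal P$. Put $d_{ij}^2=A_{ii}+A_{jj}-2A_{ij}$. The *cost* of $X\in\mathcal P$ is

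$$\operatorname{cost}_A(X)=\langle A,I-X\rangle=\underbrace{\tfrac12\sum_{i,j}X_{ij}d_{ij}^2}_{\mathrm{In}(X)}+\underbrace{\sum_i\big(1-(X\mathbf 1)_i\big)A_{ii}}_{\mathrm{Out}(X)} .$$

Up to an additive constant, Program I.1 minimizes $\operatorname{cost}_A(X)+\lambda\operatorname{tr}X+\frac12\|X\|_F^2$.

We call $A$ a *kernel* if $A\succeq0$. Then $A_{ij}=\langle p_i,p_j\rangle$ for some vectors $p_i$, and $d_{ij}=\|p_i-p_j\|$. In a clustering, each outlier pays $\|p_i\|^2$ and each cluster pays its *scatter* $\min_z\sum_{i\in C}\|p_i-z\|^2$. This is $k$-means with one free center at the origin.

Let $\mathrm{OPT}_k$ be the least cost of a clustering with at most $k$ clusters. Let $\mathrm{SDP}_k$ be the least cost of a point $X\in\mathcal P$ with $\operatorname{tr}X\le k$. In the version *without outliers*, both minima are restricted to matrices with unit row sums. They are then the $k$-means optimum and the Peng–Wei bound.

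For $S\subseteq[n]$, write

$$e_j(S)=\min\Big\{A_{jj},\ \min_{s\in S}d_{js}^2\Big\},\qquad \operatorname{ex}(S)=\sum_je_j(S).$$

For a kernel, assigning each point to the nearest member of $S$ or to the origin gives a clustering with at most $|S|$ clusters and cost at most $\operatorname{ex}(S)$.

## III. Main Results

### A. Prescribed Number of Clusters

**Theorem 1:** [Constant Gap] Let $A$ be a kernel, $k\ge1$ an integer, and $X\in\mathcal P$ with $\operatorname{tr}X\le k$. There is a set $S$ with $|S|\le k$ and

$$\operatorname{ex}(S)\le15\,\mathrm{In}(X)+\mathrm{Out}(X).$$

Moreover, $\mathrm{SDP}_k\le\mathrm{OPT}_k\le15\,\mathrm{SDP}_k$, both with and without outliers.

A single random clustering works for all kernels at once.

**Corollary 1:** Let $X\in\mathcal P$ have trace at most the integer $k\ge1$, and let $D=\operatorname{diag}(X\mathbf 1)$. There is a random clustering $\Pi$, always with at most $k$ clusters, such that

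$$I-\mathbb E\,\Pi\ \preceq\ 15(D-X)+(I-D)\ \preceq\ 15(I-X).$$

Its expected number of outliers is at most $n-\mathbf 1^TX\mathbf 1$.

### B. Unknown Number of Clusters

**Theorem 2:** [Trace Regularization] For every kernel $A$ and every $\lambda>0$, there is a set $S$ such that

$$\operatorname{ex}(S)+\lambda|S|\le15\,\mathrm{In}(X)+\mathrm{Out}(X)+\lambda\operatorname{tr}X\qquad\text{for all }X\in\mathcal P.$$

This applies to Program I.1 itself, even when the kernel is perturbed.

**Corollary 2:** Let $A$ be symmetric, let $B$ be a kernel, and let $\nu=\|A-B\|$ in operator norm. Let $F$ be the objective of Program I.1 minus the constant $\frac12\|A\|_F^2-\operatorname{tr}B$. If $\lambda\ge\frac87\nu+\frac1{28}$, then $F\ge0$ on $\mathcal P$, and some clustering $\Pi$ satisfies $F(\Pi)\le15\min_{\mathcal P}F$.

### C. Additional Clusters

For an integer $\beta\ge1$, let $g(\beta)$ be the least constant such that $\mathrm{OPT}_{\beta k}\le g(\beta)\,\mathrm{SDP}_k$ for all kernels and all $k$.

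**Theorem 3:** [Limiting Gap] Both with and without outliers,

$$\frac{29}{14}\le g(1)\le15,\qquad 2\le g(\beta)\le2+\frac{25}{(\beta-1)^2}\quad(\beta\ge2).$$

### D. Indefinite Similarities

**Theorem 4:** [Triples and Pairs]

(a) If all principal submatrices of $A$ of order at most 3 are positive semidefinite, then $\mathrm{OPT}_k\le46\,\mathrm{SDP}_k$ for all $k\ge1$.

(b) There is $c>0$ such that, for all large $n$, some symmetric $0/1$ matrix with unit diagonal has $\mathrm{SDP}_k=0$ for a value $k=O(\sqrt{n\log n})$, and $\mathrm{OPT}_{k'}\ge n/4$ for all $k'\le cn/\log n$. All $2\times2$ principal submatrices of such a matrix are positive semidefinite.

### E. Discussion

1) **Cluster Sizes and Outliers:** No theorem restricts the sizes of the clusters, their separation or the number of outliers. In Theorem 2, the outlier term and the regularizer are preserved with factor one.
2) **Noise:** In the block model of [1], the mean of $A$ is a kernel when $\mu_i\ge\mu_{out}\ge0$. The noise has norm about $\Lambda=2\sigma\sqrt n$. Corollary 2 therefore applies from $\lambda\approx\frac87\Lambda$ onwards, and it needs no block structure in the mean.
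3) **Role of the Constraints:** The upper bounds in Theorems 1–4 use $X\succeq0$ only through $X_{ij}^2\le X_{ii}X_{jj}$. They also hold for the resulting second-order cone relaxation.
4) **Computation:** The proof of Theorem 2 is an explicit procedure with at most $n$ stopping events. Theorem 1 also needs a critical value of $\lambda$, and we do not claim that it can be found in polynomial time.

### F. Brief Proof Outline

We give each point a radius $r_j$, subject to constraints that make $\sum_jr_j^2$ a lower bound for the relaxation. The radii grow until every point is blocked. A separated set of saturated points then has cost and regularizer paid for by $\sum_jr_j^2$. The radii are continuous in $\lambda$, which lets us obtain exactly $k$ centers. The limiting constant 2 comes from sampling additional centers, and the lower bounds come from a sparse random subset of the hypercube.

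## IV. Proofs

In Sections IV-A to IV-C we assume that the $p_j$ are distinct and nonzero. For the general case, replace $A$ by $A+\epsilon I$ and let $\epsilon\to0$ along a sequence on which the set $S$ is constant.

### A. Radii

Fix $\gamma=7$. For $r\in(0,\infty)^n$, define the *offer* of $j$ to $i$ as

$$\phi_{ij}=\frac{r_j}{r_i}\big(r_ir_j-\gamma d_{ij}^2\big)_+=r_j\Big(r_j-\frac{\gamma d_{ij}^2}{r_i}\Big)_+ .$$

It is continuous and nondecreasing in both radii, and $\phi_{ii}=r_i^2$. Call $r$ *feasible* at $\lambda$ if, for all $i,j,l$,

$$\text{(F1) } r_j\le\|p_j\|,\qquad\text{(F2) } r_j\le r_l+d_{jl},\qquad\text{(F3) }\sum_j\phi_{ij}\le\lambda .$$

**Lemma 1:** If $r$ is feasible and $X\in\mathcal P$, then

$$\sum_jr_j^2\le(2\gamma+1)\,\mathrm{In}(X)+\mathrm{Out}(X)+\lambda\operatorname{tr}X .$$

*Proof:* We have

$$\sum_jr_j^2=\sum_{i,j}X_{ij}\frac{r_i^2+r_j^2}2+\sum_j\big(1-(X\mathbf 1)_j\big)r_j^2 .$$

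By (F1), the last sum is at most $\mathrm{Out}(X)$. Put $M_{ij}=(r_ir_j-\gamma d_{ij}^2)_+$. By (F2),

$$\frac{r_i^2+r_j^2}2=r_ir_j+\frac{(r_i-r_j)^2}2\le M_{ij}+\big(\gamma+\tfrac12\big)d_{ij}^2 .$$

Finally, $X_{ij}\le\sqrt{X_{ii}X_{jj}}\le\frac12(X_{ii}r_j/r_i+X_{jj}r_i/r_j)$. Hence (F3) gives

$$\sum_{i,j}X_{ij}M_{ij}\le\sum_iX_{ii}\sum_j\phi_{ij}\le\lambda\operatorname{tr}X.\qquad\blacksquare$$

Row $i$ is *tight* if (F3) is an equality. A *candidate* is a pair $(i,t)$ such that row $i$ is tight, $t\le\max_j\|p_j\|$, and $t\ge r_j$ for every $j$ with $\phi_{ij}>0$. In particular, $t\ge r_i$. A point $j$ is *blocked* if one of the following holds:

- (B1) $r_j=\|p_j\|$.
- (B2) $r_j=r_l+d_{jl}$ for some $l\ne j$.
- (B3) There is a candidate $(i,r_j)$ with $\gamma d_{ij}^2\le r_ir_j$. We call it a *witness* for $j$.

**Lemma 2:** For each $\lambda>0$ there is exactly one feasible vector $r(\lambda)$ at which every point is blocked. It depends continuously on $\lambda$.

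*Proof: Existence.* Start with all points active and a small common radius $u$. Raise the common radius of the active points as far as feasibility permits. Deactivate all blocked points, and repeat.

Each round deactivates a point. Indeed, suppose no active point is blocked. Then (F1), and (F2) for $l\ne j$, are strict for each active $j$. If row $i$ is tight, then $(i,u)$ is a candidate, so $\gamma d_{ij}^2>r_ir_j$ for every active $j$. In particular $i$ is inactive, and a small increase of $u$ leaves row $i$ unchanged. So $u$ could be raised further.

Blocked points stay blocked. This is clear for (B1). In (B2), $r_l<u$, so $l$ is already inactive. In (B3), the point $i$ and all points with a positive offer to it are inactive by the end of the round. No new positive offer to $i$ can appear, because row $i$ is tight and offers never decrease.

*Uniqueness.* Let $r\ne r'$ be two such vectors. Among the indices where they differ, choose $j$ minimizing $\min(r_j,r_j')$, and suppose $r_j<r_j'$. Then $r_l'=r_l$ whenever $r_l<r_j$, and $r_l'\ge r_l$ whenever $r_l\le r_j$.

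If $j$ satisfies (B1) or (B2) at $r$, then $r'$ violates (F1) or (F2). Otherwise $j$ has a witness $(i,r_j)$. Passing from $r$ to $r'$ decreases no offer to $i$ and strictly increases $\phi_{ij}$, so $r'$ violates (F3).

*Continuity.* A point of smallest radius satisfies (B1) or (B3). In the latter case $\lambda\le nr_j^2$. So all radii lie between $\min\{\sqrt{\lambda/n},\min_j\|p_j\|\}$ and $\max_j\|p_j\|$. Feasibility, being a candidate and being blocked are preserved under limits. Thus, if $\lambda_s\to\lambda>0$, every limit point of $r(\lambda_s)$ equals $r(\lambda)$ by uniqueness. ∎

### B. Choosing the Centers

Fix $\lambda$, let $r=r(\lambda)$, and put $\theta=1-1/\sqrt\gamma$. We use three definitions:

- A set $\mathcal S$ of candidates is *separated* if $d_{ii'}\ge\theta\min(t,t')$ for any two distinct members $(i,t)$ and $(i',t')$. Its members then have distinct indices, which form a set $S$.
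- A *witness set* $\mathcal W$ is a finite set of candidates containing a witness for each point that satisfies neither (B1) nor (B2).
- $\mathcal S$ *dominates* $\mathcal W$ if each $(i,t)\in\mathcal W$ has $d_{ii'}\le\theta t$ for some $i'\in S$.

To *complete* a separated set, repeatedly add a member of $\mathcal W$ that is not yet dominated. The result is separated and dominates $\mathcal W$.

**Lemma 3:** If $\mathcal S$ is separated and dominates a witness set, then $\operatorname{ex}(S)+\lambda|S|\le\sum_jr_j^2$.

*Proof:* The rows in $S$ are tight, so it suffices to show that, for each $j$,

$$e_j(S)+\sum_{i\in S}\phi_{ij}\le r_j^2. \tag{IV.1}$$

Let $m$ be the number of $i\in S$ with $\phi_{ij}>0$.

*Case $m=0$.* Follow links of type (B2) from $j$ for as long as possible. The radii strictly decrease, so we reach a point $l$ that does not satisfy (B2). By the triangle inequality, $r_j\ge r_l+d_{jl}$. If $l$ satisfies (B1), then $r_j\ge\|p_j\|$. Otherwise $l$ has a witness $(i,r_l)\in\mathcal W$, and $d_{il}\le r_l/\sqrt\gamma$. Then $j$ is within distance

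$$d_{jl}+r_l/\sqrt\gamma+\theta r_l\le r_j$$

of $S$. In both cases (IV.1) holds.

*Case $m\ge1$.* Rescale so that $r_j=1$. Label the $m$ centers receiving offers by $a=1,\dots,m$, with candidates $(a,t_a)$. Put $\delta_a=d_{aj}$ and $\rho_a=\max(1,r_a)$.

A positive offer and (F2) give $7\delta_a^2<r_a\le1+\delta_a$. Hence $\delta_a<0.46$ and

$$1\le\rho_a\le R:=1.46 .$$

Also $t_a\ge\rho_a$ and $\phi_{aj}\le1-\gamma\delta_a^2/\rho_a$. Set

$$Q=\sum_a\frac{\delta_a^2}{\rho_a},\qquad Z=\sum_a\frac1{\rho_a}.$$

Since $e_j(S)\le\min_a\delta_a^2\le Q/Z$, inequality (IV.1) follows from

$$(\gamma-1/Z)\,Q\ge m-1. \tag{IV.2}$$

For $m=1$ this holds because $1/Z\le R<\gamma$.

Let $m\ge2$ and $\rho=\min_a\rho_a$. If $a\neq b$ and $\rho_a\le\rho_b$, separation gives

$$\frac{d_{ab}^2}{\rho_a\rho_b}\ge\frac{\theta^2\rho_a^2}{\rho_a+\rho_b}\Big(\frac1{\rho_a}+\frac1{\rho_b}\Big)\ge\frac{\theta^2\rho}{1+R}\Big(\frac1{\rho_a}+\frac1{\rho_b}\Big).$$

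In Euclidean space, a weighted second moment about $p_j$ is at least the weighted variance. Therefore

$$ZQ\ge\sum_{a<b}\frac{d_{ab}^2}{\rho_a\rho_b}\ge\frac{\theta^2\rho}{1+R}(m-1)Z .$$

Moreover, $Z\ge1/\rho+1/R\ge(1+R)/(\rho R)$. Thus

$$\frac{(\gamma-1/Z)\,Q}{m-1}\ge\frac{\theta^2\rho}{1+R}\Big(7-\frac{\rho R}{1+R}\Big).$$

The right side increases with $\rho$ on $[1,R]$. At $\rho=1$ it exceeds $0.3869\cdot6.406/2.46>1$. This proves (IV.2). ∎

*Proof of Theorem 2:* Complete the empty set with respect to any witness set. Then apply Lemmas 3 and 1, with $2\gamma+1=15$. ∎

### C. Exactly $k$ Centers

*Proof of Theorem 1:* We may assume $k\le n$. Let $s(\lambda)$ be the largest size of a separated set at $\lambda$. For small $\lambda$, all radii equal $\sqrt\lambda$ and $s(\lambda)=n$. For $\lambda>\operatorname{tr}A$, no row is tight and $s(\lambda)=0$. Put

$$\lambda^*=\sup\{\lambda:s(\lambda)\ge k\}\in(0,\infty).$$

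By Lemma 2 and compactness, there is a separated set $\mathcal S_0$ of size at least $k$ at $\lambda^*$.

Take $\lambda_h\downarrow\lambda^*$ with $\lambda_h>\lambda^*$. Pass to a subsequence on which each point is blocked by the same rule and the same index throughout. The corresponding witnesses converge to a witness set $\mathcal W$ at $\lambda^*$. Any subset of $\mathcal W$ that is separated with *strict* inequalities gives a separated set of the same size at $\lambda_h$, for large $h$. It therefore has fewer than $k$ members.

Complete $\mathcal S_0$ with respect to $\mathcal W$. Then delete the original members one at a time, completing after each deletion. Members added by completion are never deleted. They are strictly separated from each other, so the last set has fewer than $k$ members.

The first set has at least $k$ members, and each step lowers the size by at most one. Hence one of the completed sets has exactly $k$ members. For this set, Lemmas 3 and 1 give

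$$\operatorname{ex}(S)+\lambda^*k\le15\,\mathrm{In}(X)+\mathrm{Out}(X)+\lambda^*\operatorname{tr}X .$$

Since $\operatorname{tr}X\le k$, the first claim follows, and with it the gap bound with outliers.

Now suppose $X\mathbf 1=\mathbf 1$. Translating all points preserves $\mathrm{In}(X)$, and $\mathrm{Out}(X)=0$. Translate them so that every $\|p_j\|^2$ exceeds $15\,\mathrm{In}(X)$. Then no point is assigned to the origin, which proves the bound without outliers. ∎

*Proof of Corollary 1:* Let $T=15(D-X)+(I-D)$. We have $\mathrm{In}(X)=\langle A,D-X\rangle$ and $\mathrm{Out}(X)=\langle A,I-D\rangle$. So Theorem 1 gives

$$\max_{A\succeq0,\ \operatorname{tr}A=1}\ \min_{\Pi}\ \langle A,I-\Pi-T\rangle\le0,$$

where $\Pi$ ranges over clusterings with at most $k$ clusters. The minimax theorem yields a distribution with $I-\mathbb E\,\Pi\preceq T$. Also $T\preceq15(I-X)$, because $D\preceq I$. Evaluating $I-\mathbb E\,\Pi\preceq T$ on the vector $\mathbf 1$ bounds the expected number of outliers. ∎

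*Proof of Corollary 2:* Every $X\in\mathcal P$ satisfies $0\preceq X\preceq I$. Hence $\|X\|_F^2\le\operatorname{tr}X$ and $|\langle A-B,X\rangle|\le\nu\operatorname{tr}X$, so

$$0\le\operatorname{cost}_B(X)+(\lambda-\nu)\operatorname{tr}X\le F(X)\le\operatorname{cost}_B(X)+(\lambda+\nu+\tfrac12)\operatorname{tr}X .$$

Apply Theorem 2 to $B$ with regularizer $\lambda+\nu+\frac12$. By hypothesis, this is at most $15(\lambda-\nu)$. ∎

### D. Upper Bound with Additional Clusters

Let $X\in\mathcal P$ with $\operatorname{tr}X\le k$, and put $b=\beta-1$. We may assume $X\ne0$. Let $S_0$ be given by Theorem 1, and write $e_j=e_j(S_0)$. Define

$$y_s=X_{ss},\qquad\tau_s=\sqrt{y_s\,(Xy)_s}.$$

By Cauchy–Schwarz, $\sum_s\tau_s\le\operatorname{tr}X\le k$. Form $S$ by adding to $S_0$ a sample of $bk$ independent indices, drawn with probabilities proportional to $\tau$. Then $|S|\le\beta k$.

For $X_{js}>0$, put $q_{js}=\exp(-b\tau_s/X_{js})$. All sums below are over such pairs. Using $e^{-u}\le4e^{-2}u^{-2}$ and $X_{js}^2\le y_jy_s$, we get

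$$\sum_jX_{js}q_{js}\le\frac4{e^2b^2\tau_s^2}\sum_jX_{js}y_jy_s=\frac4{e^2b^2}. \tag{IV.3}$$

For any $U\subseteq[n]$ and any $j$, concavity of $1-e^{-u}$ and $\sum_sX_{js}\le1$ give

$$\Pr(S\cap U\ne\emptyset)\ge1-e^{-b\sum_{s\in U}\tau_s}\ge\sum_{s\in U}X_{js}(1-q_{js}).$$

Take $U=\{s:d_{js}^2\le u\}$ and integrate over $0\le u\le e_j$. This gives

$$\mathbb E\,e_j(S)\le e_j-\sum_sX_{js}(1-q_{js})(e_j-d_{js}^2)_+=\big(1-(X\mathbf 1)_j\big)e_j+\sum_sX_{js}T_{js},$$

where $T_{js}=(1-q_{js})\min(d_{js}^2,e_j)+q_{js}e_j$.

We have $T_{js}\le e_j$. The triangle inequality gives $e_j\le2d_{js}^2+2e_s$, so also $T_{js}\le(1+q_{js})d_{js}^2+2q_{js}e_s$. Combining these two bounds with weights $q_{sj}$ and $1-q_{sj}$ gives

$$T_{js}\le q_{sj}e_j+(1-q_{sj})(1+q_{js})d_{js}^2+2q_{js}e_s .$$

When we add the same bound for $T_{sj}$, the coefficient of $d_{js}^2$ becomes $2-2q_{js}q_{sj}$. Hence

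$$T_{js}+T_{sj}\le2d_{js}^2+3q_{js}e_s+3q_{sj}e_j .$$

Summing and using (IV.3), we obtain

$$\mathbb E\operatorname{ex}(S)\le\mathrm{Out}(X)+2\,\mathrm{In}(X)+\frac{12}{e^2b^2}\operatorname{ex}(S_0)\le\Big(2+\frac{25}{b^2}\Big)\operatorname{cost}_A(X).$$

The translation argument of Section IV-C covers the version without outliers. This proves the upper bounds in Theorem 3.

### E. Lower Bounds

It suffices to give examples without outliers. After a large translation, declaring any point an outlier costs more than the lower bound we claim.

We use a theorem of Tropp [4]. Let $H$ be a symmetric $L\times L$ matrix with zero diagonal, and let $V$ contain each index independently with probability $\delta$. Then, for an absolute constant $C$,

$$\mathbb E\|H_{VV}\|\le C\Big(\log L\,\max_{i,j}|H_{ij}|+\sqrt{\delta\log L}\,\max_j\|H_{\cdot j}\|_2+\delta\|H\|\Big). \tag{IV.4}$$

**Lemma 4:** Fix $0<\eta<1$. There are Euclidean point sets $V'\subseteq V$, with $N=|V|\to\infty$ and $|V\setminus V'|=o(N)$, such that:

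(i) Distinct points of $V'$ have squared distance at least $1-\eta$. Every $C\subseteq V'$ has scatter at least $(1-\eta)|C|-2$.

(ii) Some $X_0\in\mathcal P$, indexed by $V$, has $X_0\mathbf 1=\mathbf 1$, $\operatorname{tr}X_0=o(N)$ and $\mathrm{In}(X_0)\le N/2$.

*Proof:* Fix an even integer $w\ge4/\eta$, and let $q\to\infty$. Include each vertex of $\{0,1\}^q$ in $V$ independently with probability $\delta=q^{2-w}$. Scale the points by $1/\sqrt w$. With high probability, $N=(1+o(1))\delta2^q$.

(i) Call $C\subseteq V$ *bad* if $2\le m=|C|\le w$ and fewer than $(m-1)(w-2)$ coordinates are nonconstant on $C$. Given that a vertex lies in $V$, the expected number of bad sets containing it is

$$\sum_{m=2}^wO\big(q^{(m-1)(w-2)-1}\delta^{m-1}\big)=O(1/q).$$

Let $V'$ consist of the points in no bad set. Then $|V\setminus V'|=o(N)$ with high probability. The case $m=2$ gives the distance bound.

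Each nonconstant coordinate contributes at least $(m-1)/(mw)$ to the scatter. So a subset of $V'$ of size $m\le w$ has scatter at least

$$(1-2/w)\frac{(m-1)^2}m\ge(1-2/w)m-2 .$$

Scatter is superadditive. Splitting a larger subset into $\lceil m/w\rceil$ parts of size at most $w$ gives scatter at least $(1-4/w)m-2$.

(ii) Let $P$ be the transition matrix that flips $w$ distinct, uniformly random coordinates. Comparison with sampling with replacement shows that its eigenvalue at the character $\chi_J$ is $x_J^w+O(1/q)$, where $x_J=1-2|J|/q$. Put

$$P_+=2^{-q}\sum_{|x_J|>q^{-1/4}}x_J^w\,\chi_J\chi_J^T .$$

Then $0\preceq P_+\preceq I$. Its diagonal is a constant $\pi$, and $\pi\le2e^{-\sqrt q/2}$ by Hoeffding's inequality. Its entries are therefore at most $\pi$ in absolute value, and its columns have norm at most $\sqrt\pi$.

The matrix $H=P-P_++\pi I$ has zero diagonal, entries $O(q^{-w})$, column norms $O(q^{-w/2})$ and operator norm $O(1/q)$. By (IV.4), $\mathbb E\|H_{VV}\|=O(\delta/\sqrt q)$. Hence, with high probability,

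$$P_{VV}+\delta q^{-1/4}I\succeq0 .$$

Each vertex has $\Theta(q^2)$ neighbors in $V$ in expectation. By the Chernoff bound and a union bound over $2^q$ vertices, all row sums of $P_{VV}$ are $(1+o(1))\delta$ with high probability.

Divide the displayed matrix by its largest row sum, and add a nonnegative diagonal matrix to make every row sum one. The result $X_0$ has diagonal entries $o(1)$. Its other nonzero entries join points at distance 1, so $\mathrm{In}(X_0)\le N/2$. ∎

*Proof that $g(\beta)\ge2$:* Take the points $V$ and $k=\lceil\operatorname{tr}X_0\rceil=o(N)$. Then $\mathrm{SDP}_k\le N/2$. By (i),

$$\mathrm{OPT}_{\beta k}\ge(1-\eta)|V'|-2\beta k=(1-\eta-o(1))N .$$

Let $N\to\infty$ and then $\eta\to0$. ∎

*Proof that $g(1)\ge29/14$:* Fix an integer $h\ge8/\eta^2$ and put $a=1/6$. Call the points of $V$ *light*. For each $v\in V$, add $h$ *heavy* points at the site $v+f_v$, where the $f_v$ are orthonormal vectors in new dimensions.

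Let the vector $u_v$ equal $a$ on the light point $v$, equal 1 on its heavy points, and vanish elsewhere. Extend $X_0$ by zeros and put

$$X=(1-a)X_0+\frac1{h+a}\sum_vu_vu_v^T .$$

Then $X\in\mathcal P$, $X\mathbf 1=\mathbf 1$, and

$$\mathrm{In}(X)\le\frac{1+a}2N,\qquad k:=\lceil\operatorname{tr}X\rceil=N\Big(1-\frac{a(1-a)}{h+a}\Big)+o(N).$$

Give each light point of $V'$ the value $\alpha_x=1-\eta$, and each of its heavy points the value $\alpha_x=\frac32-\eta$. Give all other points the value 0. Put $\Gamma=(\frac32-\eta)h$. We claim that, for every $z$,

$$\sum_x\big(\alpha_x-\|x-z\|^2\big)_+\le\Gamma. \tag{IV.5}$$

By (i), the light points contribute at most 2. Let $m$ be the number of heavy sites that contribute.

- If $m=0$, the claim follows from $\Gamma\ge2$.
- If $m\ge2$, the sites have pairwise squared distances at least $3-\eta$. Their squared distances to $z$ sum to at least $(m-1)(3-\eta)/2$. So the heavy points contribute at most $\Gamma-h\eta/2\le\Gamma-2$.
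- If $m=1$, let $\epsilon$ be the distance from $z$ to the site, which contributes $\Gamma-h\epsilon^2$. If $\epsilon\ge\eta/2$, this is at most $\Gamma-2$. Otherwise every light point is at distance at least $1-\eta/2$ from $z$, and contributes nothing.

This proves (IV.5). Hence every cluster $C$ has scatter at least $\sum_{x\in C}\alpha_x-\Gamma$, and

$$\mathrm{OPT}_k\ge|V'|(\Gamma+1-\eta)-\Gamma k=N\Big(1-\eta+\big(\tfrac32-\eta\big)\frac{a(1-a)h}{h+a}\Big)-o(N).$$

Let $N\to\infty$ and then $\eta\to0$. The resulting lower bound on the ratio tends to $\frac{29}{24}\big/\frac7{12}=\frac{29}{14}$. This completes the proof of Theorem 3. ∎

### F. Proof of Theorem 4

(a) Replace $A$ by $A+\epsilon I$ as before. The hypothesis makes $d$ a metric on the points together with an origin at distance $\sqrt{A_{jj}}$ from $j$. In constructing $S$, Euclidean geometry was used only in the case $m\ge2$ of Lemma 3.

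Repeat the construction with $\gamma=11$. A positive offer now gives $11\delta_a^2<\rho_a\le1+\delta_a$, so $\rho_a<1.36$. If two centers with $\rho_a\le\rho_b$ both received an offer from $j$, then

$$d_{ab}\le\delta_a+\delta_b<\frac{1+\sqrt{1.36}}{\sqrt{11}}\rho_a<\Big(1-\frac1{\sqrt{11}}\Big)\rho_a ,$$

contradicting separation. So $m\le1$, and we obtain $|S|\le k$ with $\operatorname{ex}(S)\le23\operatorname{cost}_A(X)$. Since $d_{ij}^2\le2d_{is}^2+2d_{js}^2$, the nearest-center clustering costs at most $2\operatorname{ex}(S)$.

(b) Let $G$ be the adjacency matrix of $G(n,1/2)$, and let $A=I+G$. With high probability, $G\succeq-2\sqrt n\,I$ [5] and all degrees are $n/2+O(\sqrt{n\log n})$. Normalize $G+2\sqrt n\,I$ as in Lemma 4. The result has unit row sums and trace $O(\sqrt{n\log n})$. It is supported on pairs with $d_{ij}=0$, so its cost is zero.

By Hoeffding's inequality and a union bound, with high probability every set $C$ satisfies

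$$\mathbf 1_C^TA\mathbf 1_C/|C|\le|C|/2+O\big(\sqrt{|C|\log n}\big).$$

By Cauchy–Schwarz, a clustering with at most $k'$ clusters then costs at least $n/2-O(\sqrt{k'n\log n})$. This is at least $n/4$ when $k'\le cn/\log n$ and $c$ is small. ∎

## V. Related Works

**Convex Programs for Similarity Clustering:** Program I.1 is due to [1], and its fixed-trace version to [2]; see also [6]. These papers prove exact recovery in planted models. Our results concern the cost rather than exact recovery, and require no planted solution.

**The $k$-Means Relaxation:** The factor-2 algorithm in [3] solves a projected $k$-means problem exactly. It is compared with the integral optimum, so it does not bound the integrality gap. Recovery guarantees for the relaxation hold under separation conditions, in random models [7], [8] or deterministically [9]. Its value is also used as a lower bound in exact solvers [10]. Theorem 1 shows that this bound is always within a constant factor of the optimum.

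**Linear Programming:** Constant gaps are known for the facility-location linear program, and our proof borrows from that literature. Growing dual variables and pruning tight facilities is the method of Jain and Vazirani [11], extended to penalties in [12]. Continuity in the multiplier appears in [13]. The closest work is that of Ahmadian, Norouzi-Fard, Svensson and Ward [14], who obtain the factor 6.357 for Euclidean $k$-means. From them we take the use of Euclidean geometry to let one point pay several centers, and the interpolation between independent sets.

The linear program requires $X_{ij}\le X_{jj}$, which $\mathcal P$ does not imply. The light–heavy example above violates it. The new ingredient here is an offer that depends on both radii, so that $2\times2$ minors alone certify the lower bound. We do not claim a better approximation algorithm for $k$-means.

**Additional Clusters:** Approximation algorithms with $\beta k$ centers are given in [15]. Theorem 3 concerns the corresponding ratio to the semidefinite bound, which cannot be brought below 2 for any fixed $\beta$.

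## VI. Conclusions

For every kernel matrix, the convex relaxation of similarity clustering is within a constant factor of the best clustering, with the same number of clusters and with or without outliers. As the allowance for additional clusters grows, the worst-case factor tends to exactly 2. The exact value of $g(1)$, which lies in $[29/14,15]$, remains open. Our upper bound uses only the $2\times2$ minors of $X$, so the full semidefinite constraint may give a smaller constant.
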